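\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Recovery of block sparse signals from an order-optimal number of deterministic measurements, for blocks of at least quasi-polylogarithmic length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct, in deterministic polynomial time, sensing matrices with $O(kd)$ rows for which $\ell_2/\ell_1$ minimization recovers every signal with $k$ nonzero blocks among $M$ blocks of length $d$, provided that $d\geq 2^{C(\log\log(4M/k))^2}$. For $2\le k\le M/2$ the order $kd$ is optimal, and no matrix attains it unless $d\gtrsim\log(M/k)$. The recovery is stable and robust. For each $1\le p<2$, the error bound in the mixed $\ell_2/\ell_p$ norm has the same order as for Gaussian matrices. For $p=2$ it loses a factor $k^{o(1)}$. We also treat the weighted $\ell_2/\ell_1$ minimization with several prior support estimates. For any $\eta>0$, already $(1+\eta)kd$ deterministic measurements suffice if the estimates are accurate enough and their weights are small enough. Here the required accuracy, the weights and the constant $C$ depend on $\eta$, while the matrix depends on neither the estimates nor the weights.
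\end{abstract}

\section{Introduction}

In compressed sensing one observes
\begin{equation}\label{model}
y=Ax+z,\qquad \|z\|_2\le\varepsilon,
\end{equation}
where $A\in\R^{n\times N}$, and wants to reconstruct $x\in\R^N$ with $n$ as small as possible. We consider signals that are divided into blocks $x[1],\ldots,x[M]$ of lengths $\mathcal I=\{d_1,\ldots,d_M\}$, and we put $d=\max_i d_i$. The corresponding column blocks of $A$ are $A[1],\ldots,A[M]$. A signal is block $k$-sparse if at most $k$ of its blocks are nonzero. The standard decoder for such signals is the $\ell_2/\ell_1$ minimization \cite{EM,SPH}, which minimizes $\sum_i\|x[i]\|_2$ over the signals consistent with \eqref{model}.

Often one also has disjoint estimates $\widetilde T_1,\ldots,\widetilde T_L$ of parts of the block support. Extending the scalar results of \cite{FMSY,NSW}, Chen and Ge \cite{CG} studied the weighted $\ell_2/\ell_1$ minimization
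\begin{equation}\label{prog}
\min_{x\in\R^N}\ \sum_{i=1}^M \mathrm w_i\|x[i]\|_2\quad\text{subject to}\quad \|y-Ax\|_2\le\varepsilon,
\end{equation}
where $\mathrm w_i=\omega_j\in[0,1]$ on $\widetilde T_j$ and $\mathrm w_i=1$ outside $\widetilde T=\bigcup_j\widetilde T_j$. They proved that \eqref{prog} succeeds under a condition on the block restricted isometry property (block RIP) of $A$, and they verified this condition for random matrices.

For random matrices, $O(k(d+\log(M/k)))$ measurements suffice \cite{BCDH,EM}, and this order is optimal \cite{DU}. The logarithmic overhead of compressed sensing is therefore paid once per block, and it disappears as soon as $d\gtrsim\log(M/k)$. This is the main quantitative benefit of block structure. We ask whether the same benefit can be had without randomness.

Deterministic matrices analysed by block coherence \cite{EKB} need on the order of $k^2d$ rows when $M\ge k^2$. In the scalar case, the square-root barrier for the RIP was passed by Bourgain et al.\ \cite{BDFKK}, and K\"ummerle and Mixon \cite{KM} recently reached sparsity $n^{2/3-o(1)}$. Iverson and Miller \cite{IM} gave block constructions that beat the coherence estimate by a constant factor. If the RIP is not required, expanders and extractors give scalar matrices with $k\,2^{(\log\log M)^{O(1)}}$ rows \cite{BGIKS,I2}. For $k$ proportional to $M$, Karnin \cite{K} obtained error bounds in $\ell_p$ for all $p<2$. The usual way to apply a scalar matrix $\Phi$ to blocks is to take $\Phi\otimes I_d$. This multiplies the overhead by $d$, and it can never give fewer than $ckd\log(M/k)$ rows (Remark \ref{lower}).

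In this paper we make the overhead additive. With logarithms to base two, put
\begin{equation}\label{phi}
\phi(u)=2^{(\log\log 4u)^2},\qquad u\ge1 .
\end{equation}
We construct deterministic matrices with
$$n=O\big(k\,(d+\phi(M/k)^C)\big)$$
rows for which the $\ell_2/\ell_1$ minimization is stable and robust. Thus $n=O(kd)$ once $d$ is quasi-polynomial in $\log(M/k)$. We know of no earlier deterministic construction with $O(kd)$ rows when, for instance, $k$ and $M/k$ are both powers of $M$ and $d=M^{o(1)}$. In the same range of $d$, sufficiently accurate support estimates with sufficiently small weights reduce the number of measurements to $(1+\eta)kd$. This is about half of what any decoder needs without prior information. Our error bounds have the Gaussian order in the $\ell_2/\ell_p$ norm for $p<2$ and lose a factor $k^{o(1)}$ for $p=2$. We prove a null space inequality directly, and do not claim that the matrices have the block RIP.

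The construction cuts every block into short pieces, with almost no redundancy, in such a way that a fixed fraction of the norm survives the loss of any small fraction of the pieces. The pieces are then hashed into buckets. Since each hash function handles only one piece of each block, the number of hash functions limits the block length but does not multiply the number of measurements. This kind of redistribution goes back to Alon, Edmonds and Luby \cite{AEL} in coding theory. Over the reals, the main difficulty is to cut the blocks with constants that do not depend on the number of pieces. This is done in Lemma \ref{split}.

Section \ref{s2} fixes notation, recalls the results we use and proves the auxiliary lemmas. Section \ref{s3} contains the main results. The matrices are constructed in Section \ref{s4}, and Section \ref{s5} concludes.

\section{Preliminaries}\label{s2}

Write $[M]=\{1,\ldots,M\}$ and $\|h\|_{2,p}=(\sum_i\|h[i]\|_2^p)^{1/p}$. For $S\subseteq[M]$, the vector $h[S]$ agrees with $h$ on the blocks in $S$ and vanishes elsewhere. The block norms of $h$ in nonincreasing order are $h_1^*\ge h_2^*\ge\cdots$. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. An average over a finite index $\sigma$ is written $\E_\sigma$. Two distributions are $\gamma$-close if their total variation distance is at most $\gamma$.

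The letters $C,c$ denote positive constants that may change from line to line. They depend only on the fixed accuracy parameters $\eta,\gamma,\beta$ of the statement at hand. All algorithms are deterministic, and their time counts arithmetic operations, square roots and comparisons of real numbers. The function $\phi$ is increasing and satisfies
\begin{equation}\label{phiprop}
\phi(u)\ge\log 4u\ge 2,\qquad \phi(uv)\le\phi(u)^4\phi(v)^4,\qquad \phi(u)=u^{o(1)}\quad(u\to\infty).
\end{equation}

We use explicit extractors with constant entropy loss. For sources of $a$ bits with min-entropy $\kappa$ and error $\gamma$, these have seed length $O(\log\kappa\cdot\log(a/\gamma))$ and entropy loss $2\log(1/\gamma)+O(1)$. We need the following form.

\begin{lem}[\cite{GUV}; see also \cite{V}, Chapter 6]\label{ext}
For $0<\gamma<1$ there is a constant $C_\gamma$ with the following property. Given powers of two $Q\ge Q_0$, one can construct in time polynomial in $Q$ a map $\Ext:[Q]\times[D]\to[Z]$, where $D$ and $Z$ are powers of two with
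$$D\le\phi(Q)^{C_\gamma},\qquad Z\ge Q_0D/C_\gamma,$$
such that for every $S\subseteq[Q]$ with $|S|\ge Q_0$, the image of the uniform distribution on $S\times[D]$ is $\gamma$-close to uniform.
\end{lem}

We call $Q_0$ the threshold. By discarding output bits, $Z$ may be replaced by any smaller power of two. The next lemma collects four classical constructions.

\begin{lem}\label{std}
\begin{description}
\item[{\rm(1)}] {\rm(Powers of the Margulis--Gabber--Galil graph; \cite{HLW}, Section 8.)} For every power of four $V$ and $0<\mu<1$, there are explicit permutations $\pi_1,\ldots,\pi_Z$ of $[V]$, with $Z\le(2/\mu)^C$ a power of two, such that the average of their permutation matrices has norm at most $\mu$ on the vectors of mean zero.
\item[{\rm(2)}] {\rm(\cite{AGHP}.)} For $a\ge1$ and every power of four $q$, there are explicit $g_1,\ldots,g_q\in\F_2^a$ with $|\E_i(-1)^{\langle w,g_i\rangle}|\le a/\sqrt q$ for all $w\ne0$.
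\item[{\rm(3)}] {\rm(Weil's bound for cubics.)} Let $m$ be a power of two. For $a,b\in\F_m$ define $f_{a,b}\in\R^m$ by $f_{a,b}(w)=m^{-1/2}(-1)^{\mathrm{Tr}(aw^3+bw)}$, $w\in\F_m$. For fixed $a$ these vectors form an orthonormal basis, and $|\langle f_{a,b},f_{a',b'}\rangle|\le2/\sqrt m$ when $a\ne a'$.
\item[{\rm(4)}] {\rm(Random signs; \cite{BDDW,Ver}.)} For $0<\eta<1$ there is $c_1\in(0,1)$ such that, for all large $q$, some $\lfloor\eta q\rfloor\times q$ sign matrix $\Phi$ satisfies $\|\Phi\|\le C\sqrt q$ and $\|\Phi v\|_2\ge c_1\sqrt q\|v\|_2$ for all $v$ with at most $c_1q$ nonzero entries. Exhaustive search finds one in time $2^{O(q^2)}$.
\end{description}
\end{lem}

For a symmetric matrix $H\prec uI$, let $\Psi^u(H)=\tr(uI-H)^{-1}$.

\begin{lem}[\cite{BSS}, Lemma 3.3]\label{barrier}
Suppose $H\prec uI$ and $u'>u$, and put
$$U(v)=\frac{v^\top(u'I-H)^{-2}v}{\Psi^u(H)-\Psi^{u'}(H)}+v^\top(u'I-H)^{-1}v .$$
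If $\lambda>0$ and $\lambda U(v)\le1$, then $H+\lambda vv^\top\prec u'I$ and $\Psi^{u'}(H+\lambda vv^\top)\le\Psi^u(H)$.
\end{lem}

We pair this barrier with a matrix exponential potential as in \cite{WX}. The result is a variant of the two-set sparsification of \cite{BDM} in which the number of selected terms may be smaller than both dimensions.

\begin{lem}\label{select}
Let $(v,W)$ be uniformly distributed on a finite list, where $v\in\R^{N_1}$ and $W$ is a symmetric $N_2\times N_2$ matrix, $N_2\ge2$. Suppose that for an integer $n_1\ge1$ and some $t\ge40\ln N_2$,
$$\E\, vv^\top=I/n_1,\qquad \E\, W=I/n_1,\qquad 0\preceq W\preceq I/t .$$
In time polynomial in $n_1$ and the size of the list, one can find members $(v_l,W_l)$ of the list and weights $\lambda_l>0$, $1\le l\le n_1$, such that
$$\sum_l\lambda_lv_lv_l^\top\preceq\Big(1+\frac{N_1}{n_1}\Big)I,\qquad \sum_l\lambda_lW_l\succeq\frac1{10}I .$$
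\end{lem}

\begin{proof}
Let $H$ and $G$ denote the two partial sums. Start with $H=0$, $G=0$ and $u=N_1/n_1$. Each step raises $u$ to $u'=u+1/n_1$ and maintains $H\prec uI$ and $\Psi^u(H)\le n_1$.

Since $\Psi^u(H)-\Psi^{u'}(H)\ge n_1^{-1}\tr(u'I-H)^{-2}$, we have $\E\, U(v)\le2$. The quantity
$$\Lambda(W)=n_1\tr(e^{-tG}W)/\tr e^{-tG}$$
has mean one. Hence some member of the list has $\Lambda(W)\ge(1+U(v))/3$. Choose a member with $\Lambda(W)\ge(1+U(v))/4$. This slack allows us to compute $e^{-tG}$ by a Taylor polynomial of polynomial degree, as $\|tG\|\le n_1$. Give the chosen member the weight $\lambda=1/(1+U(v))\le1$.

Lemma \ref{barrier} preserves the conditions on $H$. Also $e^{-t\lambda W}\preceq I-t\lambda W/2$, so the Golden--Thompson inequality gives
$$\tr e^{-t(G+\lambda W)}\le\Big(1-\frac{t\lambda\Lambda(W)}{2n_1}\Big)\tr e^{-tG}\le e^{-t/(8n_1)}\tr e^{-tG}.$$
After $n_1$ steps, $u=1+N_1/n_1$ and $\tr e^{-tG}\le N_2e^{-t/8}$. The least eigenvalue of $G$ is then at least $1/8-1/40=1/10$.
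\end{proof}

The following lemma is the key tool. Its first step is Indyk's combination of incoherent bases with extractors \cite{I1}; see also \cite{FHS}. That step has an unbounded redundancy, which we remove by means of Lemma \ref{select}. The third step is spread boosting on an expander, as in \cite{GLR,GLW}.

\begin{lem}[Block splitting]\label{split}
For $0<\eta\le1$ there are $c_0\in(0,1)$ and $P_0$, depending only on $\eta$, with the following property. Let $P\ge P_0$ be a power of two and let $d\ge1$. In time $(Pd)^C+2^{\phi(P)^C}$ one can construct linear maps $E_\sigma:\R^d\to\R^m$, $\sigma\in[P]$, with
$$Pm\le(1+\eta)\max\{d,P^8\},$$
such that for all $w\in\R^d$ and all $\Omega\subseteq[P]$ with $|\Omega|\le c_0P$,
\begin{equation}\label{spliteq}
\frac1P\sum_{\sigma}\|E_\sigma w\|_2^2=\|w\|_2^2,\qquad \frac1P\sum_{\sigma\notin\Omega}\|E_\sigma w\|_2\ge c_0\|w\|_2 .
\end{equation}
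\end{lem}

\begin{proof}
Put $\eta_0=\eta/9$, $\Gamma=2+2/\eta_0$, $\gamma=1/(60\Gamma)$ and $m_0=P^6$. Throughout, $P$ is large in terms of $\eta$. We first construct a subspace $X\subseteq(\R^{m_0})^P$ of codimension at most $3\eta_0P^7$ such that, for a constant $c_2\in(0,1)$,
\begin{equation}\label{spread}
\|x\|_2\le C\|x[\Omega^c]\|_2\qquad(x\in X,\ |\Omega|\le c_2P).
\end{equation}

\emph{Step 1: a labelled tight frame.} Lemma \ref{ext} gives $\Ext:\F_{m_0}\times[D]\to\F_P$ with threshold $P^2$ and error $\gamma$. Fix a set $\mathcal A\subseteq\F_{m_0}$ of size $\lceil280\ln P\rceil$, and let $t=|\mathcal A|D\le\phi(P)^C$. To each index $i=(a,b,\tau)\in\mathcal A\times\F_{m_0}\times[D]$ attach the vector $f_i=t^{-1/2}f_{a,b}\in\R^{m_0}$ from Lemma \ref{std}(3) and the label $\xi_i=\Ext(b,\tau)$. There are $tm_0$ indices, and $\sum_if_if_i^\top=I$. We claim that
\begin{equation}\label{frame}
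\sum_{i:\ \xi_i\in\Xi}f_if_i^\top\preceq3\gamma I\qquad(\Xi\subseteq\F_P,\ |\Xi|\le\gamma P).
\end{equation}
Call $b$ exceptional if $\Ext(b,\tau)\in\Xi$ for more than $2\gamma D$ values of $\tau$. By the extractor property, fewer than $P^2$ elements are exceptional. The other elements contribute at most $2\gamma I$ to the sum. By Gershgorin's theorem, the Gram matrix of the vectors $f_{a,b}$ with $a\in\mathcal A$ and $b$ exceptional has norm at most $1+2|\mathcal A|/P$. So the exceptional elements contribute at most $(1/|\mathcal A|+2/P)I\preceq\gamma I$. This proves \eqref{frame}.

\emph{Step 2: sets of density of order $1/t$.} Identify $[P]$ with $\F_P$. Let $V$ be the power of two with $\eta_0P/(2t)<V\le\eta_0P/t$, and fix a surjective $\F_2$-linear map $\psi:\F_P\to\F_2^{\log V}$. A \emph{cell} is a pair $(i,u)$ with $i$ a frame index and $u\in\F_2^{\log V}$. Its members are the elements of
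$$\Delta(i,u)=\{\sigma\in\F_P:\psi(\xi_i\sigma)=u\}.$$
For fixed $i$ these sets partition $\F_P$. The number $n_1=tm_0V$ of cells lies between $\eta_0P^7/2$ and $\eta_0P^7$.

Choose a cell $(i,u)$, an additive character $\chi:\F_P\to\{\pm1\}$ and a sign $\zeta$, uniformly and independently. Writing $\mathbf e$ for coordinate vectors, set
$$g=\sum_{\sigma\in\Delta(i,u)}\chi(\sigma)\,\mathbf e_\sigma\otimes f_i,\qquad v=(g,\zeta\mathbf e_{(i,u)})\in\R^{P^7+n_1},$$
$$W=\sum_{\sigma\in\Delta(i,u)}\mathbf e_\sigma\mathbf e_\sigma^\top\otimes f_if_i^\top .$$
Then $\E\, vv^\top=I/n_1$, $\E\, W=I/n_1$, $0\preceq W\preceq I/t$ and $t\ge40\ln P^7$. Apply Lemma \ref{select}. Let $i_l,\Delta_l,g_l,\lambda_l$ be the selected data, and let $G$ be the matrix with the $n_1$ rows $\sqrt{\lambda_l}\,g_l^\top$. The upper bound in that lemma shows that $\|G\|^2\le\Gamma$ and that each cell receives total weight at most $\Gamma$. The lower bound shows that
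\begin{equation}\label{cover}
\sum_{l:\ \sigma\in\Delta_l}\lambda_lf_{i_l}f_{i_l}^\top\succeq\frac1{10}I\qquad(\sigma\in\F_P).
\end{equation}

Let $|\Omega|\le\gamma V$ and $\sigma\in\Omega$. At most $\gamma P$ labels $\xi$ satisfy $\psi(\xi\sigma)=\psi(\xi\sigma')$ for some $\sigma'\in\Omega\setminus\{\sigma\}$. For each $i$, exactly one cell $(i,u)$ contains $\sigma$. By \eqref{frame}, the terms of \eqref{cover} with $\Delta_l\cap\Omega\ne\{\sigma\}$ therefore sum to at most $3\Gamma\gamma I=I/20$. Hence, for every $x$,
$$\|Gx[\Omega]\|_2^2\ge\sum_{\sigma\in\Omega}\ \sum_{l:\ \Delta_l\cap\Omega=\{\sigma\}}\lambda_l\langle f_{i_l},x[\sigma]\rangle^2\ge\frac1{20}\|x[\Omega]\|_2^2 .$$
With $\theta=\gamma\eta_0/(2t)$, we obtain
\begin{equation}\label{base}
\|x[\Omega]\|_2\le\sqrt{20\Gamma}\,\|x[\Omega^c]\|_2\qquad(x\in\ker G,\ |\Omega|\le\theta P).
\end{equation}
The constant in \eqref{base} does not depend on $t$.

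\emph{Step 3: sets of constant density.} Take $c_1$ from Lemma \ref{std}(4) with parameter $\eta_0$. Let $q$ be the least power of four with $q\ge4(\log P)^2/(c_1^2\theta)$. Then $q\le\phi(P)^C<P$, and the matrix $\Phi$ of that lemma can be found in time $2^{\phi(P)^C}$.

Now identify $[P]$ with $\F_2^a\times[q]$, where $2^aq=P$. Take the list $g_1,\ldots,g_q\in\F_2^a$ from Lemma \ref{std}(2), and regard $(w,j)$ as an edge from the left vertex $w$ to the right vertex $w+g_j$. Let $X$ consist of those $x\in\ker G$ whose restriction to the $q$ edges at each vertex is annihilated by $\Phi\otimes I_{m_0}$. Its codimension is at most $3\eta_0P^7$. For $x\in X$ and any vertex, the norm of $x$ on any set of at most $c_1q$ edges at the vertex is at most $C$ times its norm on the remaining edges there.

Let $|\Omega|\le c_2P$, where $c_2=c_1^2/2$. Call a left vertex heavy if more than $c_1q$ of its edges lie in $\Omega$. At most a fraction $c_1/2$ of the left vertices are heavy. Call a right vertex heavy if more than $c_1q$ of its edges come from heavy left vertices. For a random right vertex, the fraction of such edges has mean at most $c_1/2$ and, by Parseval's identity, variance at most $a^2/q$. By Chebyshev's inequality, at most a fraction $4a^2/(c_1^2q)\le\theta$ of the right vertices are heavy.

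Let $\Omega_1$ be the set of edges of $\Omega$ with heavy left end, and let $\Omega_2$ be the set of edges of $\Omega_1$ with heavy right end. Then $|\Omega_2|\le\theta P$. Sum the squared local inequalities over the left vertices that are not heavy, then over the right vertices that are not heavy, and finally use \eqref{base}. This gives
\begin{align*}
\|x[\Omega\setminus\Omega_1]\|_2&\le C\|x[\Omega^c]\|_2,\\
\|x[\Omega_1\setminus\Omega_2]\|_2&\le C\|x[\Omega_1^c]\|_2,\\
\|x[\Omega_2]\|_2&\le C\|x[\Omega_2^c]\|_2 .
\end{align*}
Together these imply \eqref{spread}.

\emph{Step 4: the maps.} Embed $\R^d$ isometrically into the direct sum of $\lceil d/\dim X\rceil$ copies of $X$. Let $E_\sigma w$ be $\sqrt P$ times the concatenation of the $\sigma$th blocks of all copies. The identity in \eqref{spliteq} holds, and
$$Pm\le\frac d{1-3\eta_0}+P^7\le(1+\eta)\max\{d,P^8\}.$$
Given $|\Omega|\le c_2P/2$, add to $\Omega$ all $\sigma$ with $\|E_\sigma w\|_2>\sqrt{2/c_2}\,\|w\|_2$. The enlarged set $\Omega'$ has at most $c_2P$ elements. By \eqref{spread},
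$$c\|w\|_2^2\le\frac1P\sum_{\sigma\notin\Omega'}\|E_\sigma w\|_2^2\le\sqrt{2/c_2}\,\|w\|_2\cdot\frac1P\sum_{\sigma\notin\Omega}\|E_\sigma w\|_2 .$$
This proves the inequality in \eqref{spliteq}.
\end{proof}

Next we need balanced buckets whose number of seeds depends only on the density of the support. The proof follows the construction of extractors for high min-entropy by Reingold, Vadhan and Wigderson \cite{RVW}.

\begin{lem}\label{bucket}
Let $0<\gamma<1$ and let $1\le r\le M$ be integers. In time polynomial in $M$ one can construct a power of two $D\le\phi(M/r)^C$ and disjoint sets $J_1,\ldots,J_B\subseteq[M]\times[D]$, called buckets, such that $\ell=rD/B$ lies in $[1/2,C]$ and the following hold.
\begin{description}
\item[{\rm(1)}] Each bucket has at most $(2M/r)^C$ elements, of which at most $2\ell$ have the same first coordinate.
\item[{\rm(2)}] Let $S\subseteq[M]$ and $|S|=r$. Call a bucket light if it contains at most $(1+\gamma)\ell$ pairs from $S\times[D]$. All but at most $\gamma rD$ pairs from $S\times[D]$ lie in light buckets.
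\end{description}
\end{lem}

\begin{proof}
We may enlarge $M$ to a power of four and discard the added indices at the end. Put $K=M/r$ and $\gamma'=\gamma^2/14$. All extractors below have error $\gamma'$. Take $Z\le(2K)^C$ from Lemma \ref{std}(1) with $\mu=\gamma'/\sqrt K$. Choose a power of four $Q\le(2K)^C$ with $\gamma'Q/K\ge2C_{\gamma'}Z$.

We first form groups. If $Q\ge M$, take $V=D_1=1$ and use a single group. Otherwise put $V=M/Q$ and write $j\in[M]$ as $(j_1,j_2)\in[V]\times[Q]$. Lemma \ref{ext} gives $\Ext_1:[Q]\times[D_1]\to[Z]$ with threshold at most $\gamma'Q/K$. Put the pair $(j,\tau_1)$ in the group
$$\pi_{\Ext_1(j_2,\tau_1)}(j_1)\in[V].$$
Each group has exactly $QD_1$ members.

Let $(j,\tau_1)$ be uniform on $S\times[D_1]$. The fibres of $S$ over $[V]$ with fewer than $\gamma'Q/K$ elements contain at most $\gamma'r$ elements in total. Thus $(j_1,\Ext_1(j_2,\tau_1))$ is $2\gamma'$-close to the pair formed by $j_1$ and an independent uniform element of $[Z]$. The probability vector of $j_1$ has entries at most $K/V$, so its Euclidean norm is at most $\sqrt{K/V}$. By Lemma \ref{std}(1) and the Cauchy--Schwarz inequality, the group of $(j,\tau_1)$ is $3\gamma'$-close to uniform.

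In both cases, let $\bar n=rD_1/V$ be the mean number of pairs from $S\times[D_1]$ in a group. A group with fewer than $\bar n/2$ such pairs has less than half of its uniform probability. Hence these groups have total probability at most $3\gamma'$. Number the members of each group, and apply to them a second extractor, with $D_2$ seeds and $Z_2$ outputs, whose threshold is the largest power of two not exceeding $\max\{1,\bar n/2\}$. A bucket is specified by a group and an output. Thus $D=D_1D_2$, $B=VZ_2$ and $\ell\le4C_{\gamma'}$. By \eqref{phiprop}, $D\le\phi(K)^C$, and each bucket has at most $QD\le(2K)^C$ elements.

The bucket of a uniform pair from $S\times[D]$ is $7\gamma'$-close to uniform. If the buckets that are not light have total probability $\varpi$, then $\varpi-\varpi/(1+\gamma)\le7\gamma'$. So $\varpi\le\gamma$, which is (2). In particular some light bucket meets $S\times[D]$, so $\ell\ge1/2$.

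Finally, whenever a bucket contains more than $2\ell$ pairs with the same first coordinate $j$, delete those pairs. If $j\in S$, that bucket was not light. So (2) is preserved, and (1) holds.
\end{proof}

The last lemma provides signatures for the members of a bucket.

\begin{lem}\label{sign}
Let $n_0,q,R$ be positive integers with $R\ge\log n_0$. In time polynomial in these numbers one can construct vectors $u_{a,\nu}\in\{\pm q^{-1/2}\}^q$, for $a\in[n_0]$ and $\nu\in[R]$, such that
$$\E_\nu\langle u_{a,\nu},u_{a',\nu}\rangle^2\le9/q\qquad(a\ne a').$$
\end{lem}

\begin{proof}
Choose all signs independently. Then $X_{a,a',\nu}=q\langle u_{a,\nu},u_{a',\nu}\rangle$ is a sum of $q$ independent signs, so $\E\exp(X_{a,a',\nu}^2/(4q))\le\sqrt2$. Consequently
$$\sum_{a<a'}\ \prod_\nu\Big(1+\frac1{4q}\Big)^{X_{a,a',\nu}^2}$$
has expectation at most $2^{5R/2}$. Its conditional expectations are sums of products of binomial sums. We can therefore fix the signs one at a time without increasing the expectation. Since $\ln(1+1/(4q))\ge1/(5q)$, the outcome satisfies $\sum_\nu X_{a,a',\nu}^2\le9qR$ for all $a\ne a'$.
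\end{proof}

\section{Main results}\label{s3}

The first theorem describes the matrices. It is proved in Section \ref{s4}.

\begin{thm}\label{matrix}
Fix $0<\eta\le1$. There are a constant $C=C(\eta)$ and a deterministic algorithm, running in time polynomial in $M$ and $d$, with the following property. Given block lengths $d_1,\ldots,d_M\le d$ and an integer $1\le s\le M$, it constructs $A\in\R^{n\times N}$ with $\|A[i]\|\le1$ for all $i$ and
\begin{equation}\label{rows}
n\le(1+\eta)\,s\,\max\{d,\phi(M/s)^C\},
\end{equation}
such that for all $h\in\R^N$, all $S\subseteq[M]$ with $|S|\le s$ and all $1\le p\le2$,
\begin{equation}\label{nsp}
\|h\|_{2,p}\le\kappa_p\,s^{1/p-1}\big(\|h[S^c]\|_{2,1}+\sqrt s\,\|Ah\|_2\big).
\end{equation}
For $p<2$, the factor $\kappa_p\ge1$ depends only on $p$ and $\eta$. For $p=2$ one may take $\kappa_2=\phi(s)^C$, and $\kappa_2=C\log^{3/2}(2s)$ if $d\ge\phi(M)^C$.
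\end{thm}

We describe prior information as in \cite{CG}. Let $T$ index the $k$ largest blocks of $x$, and define the relative sizes $\rho_j$ and the accuracies $\alpha_j$ by
$$|\widetilde T_j|=\rho_jk,\qquad|\widetilde T_j\cap T|=\alpha_j\rho_jk .$$

\begin{thm}\label{recover}
Let $A$ be the matrix of Theorem \ref{matrix}, and put $c_\eta=(2\kappa_{3/2})^{-3}$. Consider the model \eqref{model} with an arbitrary $x\in\R^N$. Suppose that the support estimates and the weights satisfy
\begin{equation}\label{cond}
\Big(1+\sum_{j=1}^L(1-\alpha_j)\rho_j\Big)k\le s,\qquad \Big(1-\sum_{j=1}^L(1-\omega_j)\alpha_j\rho_j\Big)k\le c_\eta s .
\end{equation}
Then \eqref{prog} has a minimizer, and every minimizer $\hat x$ obeys
\begin{equation}\label{error}
\|\hat x-x\|_{2,p}\le4\kappa_p\,s^{1/p-1}\Big(\sum_{i\notin T}\mathrm w_i\|x[i]\|_2+\sqrt s\,\varepsilon\Big),\qquad1\le p\le2 .
\end{equation}
In particular, $\hat x=x$ if $x$ is block $k$-sparse and $\varepsilon=0$.
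\end{thm}

\begin{proof}
Let $S=T\cup\widetilde T$. The conditions \eqref{cond} say that $|S|\le s$ and $\sum_{i\in T}\mathrm w_i\le c_\eta s$. Let $\hat x=x+h$ be any feasible point whose objective value is at most that of $x$. Then $\|Ah\|_2\le2\varepsilon$. Put
$$\mathcal E=\sum_{i\notin T}\mathrm w_i\|x[i]\|_2,\qquad\Theta=\|h[S^c]\|_{2,1}+\sqrt s\,\|Ah\|_2 .$$
Since $\mathrm w_i=1$ on $S^c$, the triangle inequality gives the cone constraint
$$\|h[S^c]\|_{2,1}\le\sum_{i\notin T}\mathrm w_i\|h[i]\|_2\le\sum_{i\in T}\mathrm w_i\|h[i]\|_2+2\mathcal E .$$
By H\"older's inequality, the bound $\mathrm w_i^3\le \mathrm w_i$ and \eqref{nsp} with $p=3/2$,
$$\sum_{i\in T}\mathrm w_i\|h[i]\|_2\le(c_\eta s)^{1/3}\|h\|_{2,3/2}\le\Theta/2 .$$
Therefore $\Theta\le4(\mathcal E+\sqrt s\,\varepsilon)$, and \eqref{nsp} yields \eqref{error}. The set of points $\hat x$ just considered is nonempty, closed and, by this estimate, bounded. So a minimizer exists.
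\end{proof}

We record the two most important special cases.

\begin{pro}\label{cases}
\begin{description}
\item[{\rm(1)}] {\rm(No prior information.)} For all $1\le k\le M$ one can construct a matrix with $\|A[i]\|\le1$ and
$$n\le Ck\max\{d,\phi(M/k)^C\}$$
rows, where $C$ is absolute, for which the unweighted $\ell_2/\ell_1$ minimization satisfies
$$\|\hat x-x\|_{2,p}\le C_p\big(k^{1/p-1}\|x[T^c]\|_{2,1}+k^{1/p-1/2}\varepsilon\big)$$
for all $x$ and all $1\le p<2$. Here $C_p$ depends only on $p$. For $p=2$ the bound holds with $\phi(k)^C$ in place of $C_p$.
\item[{\rm(2)}] {\rm(Accurate prior information.)} Let $0<\eta\le1$ and $d\ge\phi(M/k)^{C(\eta)}$. One can construct a single matrix with $n\le(1+\eta)^2kd$ rows for which \eqref{error} holds, with $k\le s\le2k$, for all signals, estimates and weights such that
$$\sum_j(1-\alpha_j)\rho_j\le\eta,\qquad\sum_j(1-\omega_j)\alpha_j\rho_j\ge1-c_\eta .$$
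\end{description}
\end{pro}

\begin{proof}
For (1), apply Theorem \ref{recover} with $\eta=1$, $\widetilde T=\emptyset$ and $s=\lceil k/c_\eta\rceil$. If this value exceeds $M$, use the identity matrix instead. For (2), take $s=\min\{M,\lfloor(1+\eta)k\rfloor\}$.
\end{proof}

\begin{rmk}\label{lower}
Let all blocks have length $d$, and let $2\le k\le M/2$. Any decoder that recovers all block $k$-sparse signals needs $n\ge2kd$, and it needs $n\ge kd$ even if the support is known. So the order $kd$ in Proposition \ref{cases}(1) and the leading constant in (2) are optimal.

If the decoder is the $\ell_2/\ell_1$ minimization, keep one column from each block. The resulting submatrix permits $\ell_1$ recovery of all $k$-sparse vectors, so its rank is at least $ck\log(M/k)$ by \cite{FPRU}. Hence $n=O(kd)$ forces $d\gtrsim\log(M/k)$. The same argument shows that a matrix of the form $\Phi\otimes I_d$ needs $ckd\log(M/k)$ rows.
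\end{rmk}

\begin{rmk}\label{kashin}
Take $d=1$ and let $s$ be a small fixed fraction of $M$. Then $\ker A$ has proportional dimension, and on it the normalized $\ell_1$ and $\ell_p$ norms are equivalent for each $p<2$. This special case is due to Karnin \cite{K}. A bounded $\kappa_2$ in Theorem \ref{matrix} would give explicit Euclidean sections of $\ell_1^M$ with proportional dimension and constant distortion. We do not solve that problem.
\end{rmk}

\section{Deterministic matrices}\label{s4}

In this section all blocks have length $d$. This loses no generality, because deleting columns preserves the conclusions of Theorem \ref{matrix}. Fix $\eta$, and take $c_0$ and $P_0$ from Lemma \ref{split}.

Every part of the matrix has the following form. Given $r$ and $\gamma$, take the buckets $J_1,\ldots,J_B\subseteq[M]\times[D]$ of Lemma \ref{bucket}, and let $n_0$ be the size of the largest bucket. Let $R$ be the least power of two with $R\ge\max\{\log n_0,P_0\}$. Apply Lemma \ref{split} with
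$$P=DR\le\phi(M/r)^C,$$
and index its maps by $(\tau,\nu)\in[D]\times[R]$. This takes time polynomial in $M$ and $d$, since $\phi(P)^C=2^{O((\log\log\log M)^2)}=o(\log M)$ as $M\to\infty$.

For a pair $a=(j,\tau)$, write $h_{a,\nu}=E_{\tau,\nu}h[j]$. Given unit vectors $u_{a,\nu}\in\R^q$, define a matrix $F$ by
\begin{equation}\label{template}
Y_{b,\nu}=\sum_{a\in J_b}u_{a,\nu}\otimes h_{a,\nu},\qquad Fh=\frac1{\sqrt{DR}}\,(Y_{b,\nu})_{b\in[B],\,\nu\in[R]} .
\end{equation}
Its number of rows is
\begin{equation}\label{count}
BRqm=\frac{rq}{\ell}\,Pm\le(1+\eta)\frac{rq}{\ell}\max\{d,\phi(M/r)^C\}.
\end{equation}
By Lemma \ref{bucket}(1) and \eqref{spliteq}, $\|F[j]\|^2\le2\ell\le C$ for all $j$. Since $B/D\le2r$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\frac1D\sum_b\E_\nu\|Y_{b,\nu}\|_2\le\sqrt{2r}\,\|Fh\|_2,\qquad\frac1D\sum_\tau\big(\E_\nu\|h_{(j,\tau),\nu}\|_2^2\big)^{1/2}\le\|h[j]\|_2 .
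\end{equation}

We make two choices of the vectors $u_{a,\nu}$. The first controls the $r$th largest block.

\begin{lem}\label{level}
There is $C_1=C_1(\eta)$ such that, for all integers $1\le r,q\le M$, one can construct a matrix $F_{r,q}$ with at most $4rq\max\{d,\phi(M/r)^{C_1}\}$ rows and column blocks of norm at most $C$, for which
$$h_r^*\le C\Big(\frac{\|F_{r,q}h\|_2}{\sqrt r}+\frac{\|h\|_{2,1}}{r\sqrt q}\Big)\qquad(h\in\R^N).$$
\end{lem}

\begin{proof}
Take $\gamma=c_0/2$. Number the members of each bucket, and give them the vectors of Lemma \ref{sign}. The bound on the number of rows follows from \eqref{count} and $\ell\ge1/2$.

For $a\in J_b$, applying $u_{a,\nu}^\top\otimes I$ to \eqref{template} gives
$$h_{a,\nu}=(u_{a,\nu}^\top\otimes I)Y_{b,\nu}-\sum_{a'\in J_b\setminus\{a\}}\langle u_{a,\nu},u_{a',\nu}\rangle h_{a',\nu}.$$
Take norms, average over $\nu$, and use Lemma \ref{sign} with the Cauchy--Schwarz inequality:
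\begin{equation}\label{one}
\E_\nu\|h_{a,\nu}\|_2\le\E_\nu\|Y_{b,\nu}\|_2+\frac3{\sqrt q}\sum_{a'\in J_b}\big(\E_\nu\|h_{a',\nu}\|_2^2\big)^{1/2}.
\end{equation}

Let $S$ index the $r$ largest blocks of $h$. Sum \eqref{one} over the pairs $a\in S\times[D]$ that lie in light buckets, and divide by $D$. By Lemma \ref{bucket}(2) and Markov's inequality, at least $r/2$ indices $j\in S$ have at most $c_0D$ of their pairs omitted. By \eqref{spliteq}, each such index contributes at least $c_0\|h[j]\|_2\ge c_0h_r^*$ to the left side. On the right side, each bucket is counted at most $2\ell$ times. Using \eqref{cs}, we get
$$\frac{c_0r}2\,h_r^*\le2\ell\Big(\sqrt{2r}\,\|F_{r,q}h\|_2+\frac3{\sqrt q}\|h\|_{2,1}\Big).$$
Since $\ell\le C$, the lemma follows.
\end{proof}

The second choice recovers most of any $s$ prescribed blocks with almost no redundancy.

\begin{lem}\label{top}
Let $0<\beta<1$ and $1\le s\le M$. One can construct a matrix $F$ with at most $(1+\eta)^2s\max\{d,\phi(M/s)^C\}$ rows and column blocks of norm at most $C$ that has the following property. Every $S\subseteq[M]$ with $|S|=s$ has a subset $S_0$ with $|S_0|\le\beta s$ such that
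$$\|h[S\setminus S_0]\|_{2,1}\le C\big(\|h[S^c]\|_{2,1}+\sqrt s\,\|Fh\|_2\big)\qquad(h\in\R^N).$$
Here $C$ depends only on $\eta$ and $\beta$.
\end{lem}

\begin{proof}
Take $r=s$, $\gamma=\min\{\eta,\beta c_0/2\}$ and $q=\lfloor(1+\gamma)\ell\rfloor$. Then $1\le q\le C$ by Lemma \ref{bucket}, and \eqref{count} gives the bound on the number of rows.

Give the members of each bucket the signatures of Lemma \ref{sign}, of length $q'=\lceil9q^2/\gamma\rceil$. Two members of a bucket have the same signature for at most a fraction $9/q'$ of the indices $\nu$. Number the possible signatures by $i=1,\ldots,2^{q'}$. If $a$ has the $i$th signature at $\nu$, let $u_{a,\nu}$ be the normalization of $(1,i,\ldots,i^{q-1})$. The vectors belonging to any $q$ or fewer distinct signatures are linearly independent. As $q$ and $q'$ are bounded, the least singular value of such a family is at least a constant $c>0$.

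Fix $S$. Call $(b,\nu)$ good if $J_b$ is light and its members in $S\times[D]$ have distinct signatures at $\nu$. A light bucket has at most $q$ such members, so it is good for all but a fraction $9q^2/q'\le\gamma$ of the indices $\nu$. For good $(b,\nu)$, the singular value bound gives
\begin{align}
\sum_{a\in J_b\cap(S\times[D])}\|h_{a,\nu}\|_2&\le C\Big\|\sum_{a\in J_b\cap(S\times[D])}u_{a,\nu}\otimes h_{a,\nu}\Big\|_2\notag\\
&\le C\Big(\|Y_{b,\nu}\|_2+\sum_{a\in J_b\cap(S^c\times[D])}\|h_{a,\nu}\|_2\Big).\label{local}
\end{align}

Call a triple $(j,\tau,\nu)\in S\times[D]\times[R]$ covered if $(j,\tau)\in J_b$ for some $b$ with $(b,\nu)$ good. At most a fraction $2\gamma$ of the triples are uncovered. Let $S_0$ consist of the indices $j\in S$ with more than $c_0DR$ uncovered triples. Then $|S_0|\le2\gamma s/c_0\le\beta s$.

Sum \eqref{local} over the good $(b,\nu)$ and divide by $DR$. By \eqref{spliteq}, the left side is at least $c_0\|h[S\setminus S_0]\|_{2,1}$. By \eqref{cs}, the right side is at most $C(\sqrt{2s}\,\|Fh\|_2+\|h[S^c]\|_{2,1})$.
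\end{proof}

It remains to stack one matrix for each scale of sparsity, as is usual in constructions of sections of $\ell_1$ (compare \cite{GLR,K}).

\begin{proof}[Proof of Theorem \ref{matrix}]
By lengthening the blocks and deleting the added columns at the end, we may assume that $d\ge\phi(M/s)^{C_2}$. The constant $C_2\ge4C_1$ will be fixed in Step 2.

\emph{Step 1: decay of the block norms.} For each power of two $r\le s$, put
$$\lambda_r=\log\frac{2s}r,\qquad g_r=\max\Big\{1,\frac{\phi(M/r)^{C_1}}d\Big\},\qquad q_r=\Big\lfloor\frac{\eta s}{8r\lceil\lambda_r\rceil^2g_r}\Big\rfloor .$$
Then $\sum_r\lambda_r^{-2}<2$, and \eqref{phiprop} gives $g_r\le\phi(s/r)^{4C_1}$. Let $A_1$ be the vertical stack of the matrices $\lceil\lambda_r\rceil^{-1}F_{r,q_r}$ with $q_r\ge1$. Its column blocks have norm at most $C$, and its number of rows is at most
$$\sum_r4rq_rg_rd\le\eta sd .$$

Write $\Theta_1=\|h\|_{2,1}+\sqrt s\,\|A_1h\|_2$. For every power of two $r\le s$,
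$$h_r^*\le C\lambda_r\sqrt{\frac{g_r}{rs}}\;\Theta_1 .$$
Indeed, if $q_r\ge1$ this is Lemma \ref{level}. If $q_r=0$, then $s\le Cr\lambda_r^2g_r$, and it follows from $h_r^*\le\|h\|_{2,1}/r$.

Group the ranks $i\le s$ dyadically, and use $\sum_{i>s}(h_i^*)^p\le s^{1-p}\|h\|_{2,1}^p$ for the others. We obtain
\begin{equation}\label{decay}
\|h\|_{2,p}\le CK_p\,s^{1/p-1}\Theta_1,\qquad K_p^p=1+\sum_r\Big(\frac rs\Big)^{1-p/2}(\lambda_r^2g_r)^{p/2}.
\end{equation}
Here $\lambda_r^2g_r\le\phi(s/r)^{4C_1+2}$, which grows more slowly than any power of $s/r$. Hence, for $p<2$, the number $K_p$ is bounded in terms of $p$ and $\eta$. For $p=2$ we have $K_2\le\phi(s)^C$. If $d\ge\phi(M)^{C_1}$, then all $g_r$ equal one and $K_2\le C\log^{3/2}(2s)$.

\emph{Step 2: the prescribed set.} By \eqref{decay} with $p=3/2$ and H\"older's inequality, there is $\beta\in(0,1)$ such that
\begin{equation}\label{small}
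\|h[S_0]\|_{2,1}\le\Theta_1/2\qquad\text{whenever }|S_0|\le\beta s .
\end{equation}
This $\beta$ depends only on $\eta$, and not on $C_2$. Let $A_2$ be the matrix of Lemma \ref{top} for this $\beta$, and take $C_2$ at least as large as the exponent in that lemma. Let $A$ be the vertical stack of $A_1$ and $A_2$. It has at most
$$\big(\eta+(1+\eta)^2\big)sd\le(1+4\eta)sd$$
rows.

To prove \eqref{nsp}, we may enlarge $S$ so that $|S|=s$. Take $S_0$ from Lemma \ref{top}, and split $h$ over $S_0$, $S\setminus S_0$ and $S^c$. That lemma and \eqref{small} give
$$\|h\|_{2,1}\le\tfrac12\|h\|_{2,1}+C\big(\|h[S^c]\|_{2,1}+\sqrt s\,\|Ah\|_2\big).$$
Consequently $\Theta_1\le C(\|h[S^c]\|_{2,1}+\sqrt s\,\|Ah\|_2)$. Substituting this in \eqref{decay} proves \eqref{nsp} with $\kappa_p\le CK_p$.

Dividing $A$ by a constant makes all its column blocks have norm at most one, and changes $\kappa_p$ only by a constant factor. Running the construction with $\eta/4$ in place of $\eta$ gives \eqref{rows}. The matrix has $O(\log 2s)$ parts, each of which is built in time polynomial in $M$ and $d$.
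\end{proof}

\section{Conclusion}\label{s5}

When the block length is at least $2^{C(\log\log(4M/k))^2}$, deterministic matrices allow stable and robust $\ell_2/\ell_1$ recovery from $O(kd)$ measurements. With sufficiently accurate support estimates and sufficiently small weights, the weighted minimization needs only $(1+\eta)kd$ of them. The constants are large, and we have not tried to optimize them.

Two gaps remain. First, our threshold on $d$ is quasi-polynomial in $\log(M/k)$, whereas the necessary condition is linear in it. The superpolynomial growth comes only from Lemma \ref{ext}. Explicit extractors with logarithmic seed length and constant entropy loss would reduce the threshold to a power of $\log(2M/k)$ by the same proof. Second, the error bound in the Euclidean norm contains an unbounded factor. By Remark \ref{kashin}, removing it for all parameters would require explicit Euclidean sections of $\ell_1$ with proportional dimension and constant distortion.

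\begin{thebibliography}{99}\small
\bibitem{AEL} N. Alon, J. Edmonds and M. Luby, Linear time erasure codes with nearly optimal recovery, \emph{Proc. FOCS}, 1995.
\bibitem{AGHP} N. Alon, O. Goldreich, J. H{\aa}stad and R. Peralta, Simple constructions of almost $k$-wise independent random variables, \emph{Random Structures Algorithms} 3 (1992).
\bibitem{BCDH} R. Baraniuk, V. Cevher, M. Duarte and C. Hegde, Model-based compressive sensing, \emph{IEEE Trans. Inform. Theory} 56 (2010).
\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, A simple proof of the restricted isometry property for random matrices, \emph{Constr. Approx.} 28 (2008).
\bibitem{BSS} J. Batson, D. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} 41 (2012).
\bibitem{BGIKS} R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, \emph{Proc. Allerton}, 2008.
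\bibitem{BDFKK} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, Explicit constructions of RIP matrices and related problems, \emph{Duke Math. J.} 159 (2011).
\bibitem{BDM} C. Boutsidis, P. Drineas and M. Magdon-Ismail, Near-optimal column-based matrix reconstruction, \emph{SIAM J. Comput.} 43 (2014).
\bibitem{CG} W. Chen and H. Ge, Recovery of signals by a weighted $\ell_2/\ell_1$ minimization under arbitrary prior support information, arXiv:1706.09615.
\bibitem{DU} S. Dirksen and T. Ullrich, Gelfand numbers related to structured sparsity and Besov space embeddings with small mixed smoothness, \emph{J. Complexity} 48 (2018).
\bibitem{EKB} Y. Eldar, P. Kuppinger and H. B\"olcskei, Block-sparse signals: uncertainty relations and efficient recovery, \emph{IEEE Trans. Signal Process.} 58 (2010).
\bibitem{EM} Y. Eldar and M. Mishali, Robust recovery of signals from a structured union of subspaces, \emph{IEEE Trans. Inform. Theory} 55 (2009).
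\bibitem{FHS} O. Fawzi, P. Hayden and P. Sen, From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking, \emph{J. ACM} 60 (2013).
\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, \emph{J. Complexity} 26 (2010).
\bibitem{FMSY} M. Friedlander, H. Mansour, R. Saab and \"O. Y{\i}lmaz, Recovering compressively sampled signals using partial support information, \emph{IEEE Trans. Inform. Theory} 58 (2012).
\bibitem{GLR} V. Guruswami, J. Lee and A. Razborov, Almost Euclidean subspaces of $\ell_1^N$ via expander codes, \emph{Combinatorica} 30 (2010).
\bibitem{GLW} V. Guruswami, J. Lee and A. Wigderson, Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals, \emph{Proc. RANDOM}, 2008.
\bibitem{GUV} V. Guruswami, C. Umans and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes, \emph{J. ACM} 56 (2009).
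\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, \emph{Bull. Amer. Math. Soc.} 43 (2006).
\bibitem{I1} P. Indyk, Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$, \emph{Proc. STOC}, 2007.
\bibitem{I2} P. Indyk, Explicit constructions for compressed sensing of sparse signals, \emph{Proc. SODA}, 2008.
\bibitem{IM} J. Iverson and J. Miller, Exactly computing block restricted isometry constants with Young tableaux, arXiv:2612.19502.
\bibitem{K} Z. Karnin, Deterministic construction of a high dimensional $\ell_p$ section in $\ell_1^n$ for any $p<2$, \emph{Proc. STOC}, 2011.
\bibitem{KM} C. K\"ummerle and D. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475.
\bibitem{NSW} D. Needell, R. Saab and T. Woolf, Weighted $\ell_1$-minimization for sparse recovery under arbitrary prior information, \emph{Inf. Inference} 6 (2017).
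\bibitem{RVW} O. Reingold, S. Vadhan and A. Wigderson, Entropy waves, the zig-zag graph product, and new constant-degree expanders and extractors, \emph{Proc. FOCS}, 2000.
\bibitem{SPH} M. Stojnic, F. Parvaresh and B. Hassibi, On the reconstruction of block-sparse signals with an optimal number of measurements, \emph{IEEE Trans. Signal Process.} 57 (2009).
\bibitem{V} S. Vadhan, Pseudorandomness, \emph{Found. Trends Theor. Comput. Sci.} 7 (2012).
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{WX} A. Wigderson and D. Xiao, Derandomizing the Ahlswede--Winter matrix-valued Chernoff bound using pessimistic estimators, and applications, \emph{Theory Comput.} 4 (2008).
\end{thebibliography}

\end{document}
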